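# Trapping StingyCD+: A Short Convergence Proof for Coordinate Descent with Skipped Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

StingyCD+ is a coordinate descent (CD) algorithm that saves time by skipping updates that are probably zero. Some of these updates are in fact useful, so its convergence does not follow directly from that of CD. Johnson and Guestrin (2017) proved convergence when each coordinate is selected at bounded intervals. We give a short, self-contained proof based on one limit point and one inequality. The inequality shows that any coordinate that could improve the limit point is eventually never updated, which the rule for skipping updates forbids. The proof needs only that each coordinate is selected infinitely often, so it also covers random selection.

## 1. Introduction

On sparse problems, CD spends much of its time confirming that zero weights should stay zero. Johnson & Guestrin (2017) proposed two remedies. StingyCD skips an update only when it is certainly zero, and so has the same iterates as CD. StingyCD+ also skips updates that are unlikely to help, which changes the iterates.

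The convergence of StingyCD+ is Theorem 3.3 of that paper, and we take it as the main theorem. The paper's other theorems are a safeness test, an operation count, and a formula for the area of a spherical cap. We assume none of them.

The usual analysis of CD shows that steps shrink to zero, and then follows a convergent subsequence through a bounded window in which every coordinate is updated. StingyCD+ need not have such a window. Even when coordinates are *selected* cyclically, some may never be *updated*.

In this work, we avoid windows altogether. Our proof uses no convergence theorem for CD, no estimate of step lengths or waiting times, and no formula for the probability of a useful update. It also proves a stronger statement, since bounded selection intervals are no longer needed. The complete argument is Appendix A.

## 2. StingyCD+ for nonnegative Lasso

We consider the problem

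$$
\underset{\mathbf x\in\mathbb R^m,\ \mathbf x\ge 0}{\text{minimize}}\quad f(\mathbf x):=\tfrac12\|\mathbf A\mathbf x-\mathbf b\|^2+\lambda\langle\mathbf 1,\mathbf x\rangle. \tag{P}
$$

Here $\lambda>0$ and $\mathbf b\in\mathbb R^n$. The columns $\mathbf A_i$ are nonzero, as the update formula requires. We write $\mathbf r=\mathbf b-\mathbf A\mathbf x$ for the residual of $\mathbf x$, and likewise $\mathbf r^{(t)}$ and $\bar{\mathbf r}$ for those of $\mathbf x^{(t)}$ and $\bar{\mathbf x}$. The number of nonzero entries of $\mathbf x$ is $\mathrm{NNZ}(\mathbf x)$.

### 2.1. Coordinate descent

An update to coordinate $i$ minimizes $f$ over $x_i\ge0$ with the other weights fixed. It adds to $x_i$ the amount

$$
\delta=\max\left\{-x_i,\ \frac{\langle\mathbf A_i,\mathbf r\rangle-\lambda}{\|\mathbf A_i\|^2}\right\}. \tag{1}
$$

We call the resulting decrease in $f$ the "gain":

$$
G_i(\mathbf x):=f(\mathbf x)-f(\mathbf x+\delta\mathbf e_i)=\delta\big(\langle\mathbf A_i,\mathbf r\rangle-\lambda\big)-\tfrac12\delta^2\|\mathbf A_i\|^2\ \ge 0 .
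$$

Thus *the gain is a continuous function of $x_i$ and $\mathbf r$ alone*. Define the half-space $\mathcal A_i=\{\mathbf z:\langle\mathbf A_i,\mathbf z\rangle>\lambda\}$. Substituting (1) gives

$$
G_i(\mathbf x)=\frac{\max\{0,\langle\mathbf A_i,\mathbf r\rangle-\lambda\}^2}{2\|\mathbf A_i\|^2}=\tfrac12\operatorname{dist}(\mathbf r,\mathbb R^n\setminus\mathcal A_i)^2\qquad\text{when }x_i=0. \tag{2}
$$

### 2.2. The probability of a useful update

Suppose iteration $t$ selects coordinate $i$. StingyCD+ stores a reference vector $\mathbf{rr}$, which is one of $\mathbf r^{(0)},\dots,\mathbf r^{(t-1)}$, and it tracks $q=\|\mathbf r^{(t-1)}-\mathbf{rr}\|^2$. It models the current residual as $\mathbf{rr}+\sqrt q\,\mathbf u$, with $\mathbf u$ uniform on the unit sphere of $\mathbb R^n$. This yields an estimate $P^{(t)}$ of the probability that the update is nonzero. All we need about this estimate is

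$$
P^{(t)}\ \ge\ \begin{cases}1&\text{if }x_i^{(t-1)}\ne0,\\[2pt] \Pr\big(\mathbf{rr}+\sqrt q\,\mathbf u\in\mathcal A_i\big)&\text{if }x_i^{(t-1)}=0.\end{cases} \tag{3}
$$

The estimate of Johnson and Guestrin, which they denote $P(U^{(t)})$, satisfies (3). They set it to 1 for nonzero weights. For zero weights, they put $g_i=\lambda-\langle\mathbf A_i,\mathbf{rr}\rangle$ and $\tau_i=\operatorname{sign}(g_i)\,g_i^2/\|\mathbf A_i\|^2$. Their estimate is then the probability in (3) if $|\tau_i|<q$, is 1 if $\tau_i\le-q$, and is 0 if $\tau_i\ge q$.

Only the last case needs checking. There Cauchy–Schwarz gives

$$
\langle\mathbf A_i,\mathbf{rr}+\sqrt q\,\mathbf u\rangle-\lambda\le-g_i+\|\mathbf A_i\|\sqrt q\le0,
$$

so the sphere misses $\mathcal A_i$. Since $\mathbf r^{(t-1)}$ lies on the sphere, this calculation, which is theirs, also gives their safeness theorem: $\delta=0$ in this case.

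### 2.3. StingyCD+ definition

Let $t_i^{\rm last}$ be the latest iteration before $t$ that updated coordinate $i$, or 0 if there is none. The "delay" $D_i^{(t)}$ counts the updates performed during iterations $t_i^{\rm last},\dots,t-1$, including both ends. An update that is not skipped counts as performed even if $\delta=0$. Algorithm 1 compares the product of probability and delay with a threshold $\xi^{(t)}$.

**Algorithm 1** StingyCD+ (Johnson & Guestrin, 2017)

Set $\mathbf x^{(0)}=\mathbf 0$ and $\mathbf{rr}=\mathbf b$. For $t=1,2,\dots$:

1. Optionally refresh the reference, $\mathbf{rr}\leftarrow\mathbf r^{(t-1)}$.
2. Select a coordinate $i$.
3. If $P^{(t)}D_i^{(t)}<\xi^{(t)}$, skip: $\mathbf x^{(t)}=\mathbf x^{(t-1)}$.
4. Otherwise, update: $\mathbf x^{(t)}=\mathbf x^{(t-1)}+\delta\mathbf e_i$, with $\delta$ given by (1) at $\mathbf x^{(t-1)}$.

## 3. Proving convergence by trapping the iterates

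Suppose a limit point $\bar{\mathbf x}$ of the iterates has some coordinates with positive gain. Near $\bar{\mathbf x}$, none of these can be updated, because the objective would fall below its own limit. Updates to the other coordinates might move the weights far from $\bar{\mathbf x}$. They cannot move the *residual* far, however, because $\bar{\mathbf x}$ is already optimal in those coordinates.

Since $G_i$ depends only on $x_i$ and the residual, the positive gains persist, and the iterates are trapped. A coordinate with positive gain is then skipped forever, although its probability stays bounded below and its delay grows without bound. This contradiction gives our theorem.

**Theorem 3.1** (StingyCD+ converges in any order)**.** *Suppose Algorithm 1 selects every coordinate infinitely often and uses thresholds $\xi^{(t)}\le\mathrm{NNZ}(\mathbf x^{(t-1)})$. Then, for every schedule of reference refreshes,*

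$$
\lim_{t\to\infty}f(\mathbf x^{(t)})=\min_{\mathbf x\ge0}f(\mathbf x).
$$

The proof is in Appendix A.

A coordinate selected at bounded intervals is selected infinitely often, so Theorem 3.1 contains Theorem 3.3 of (Johnson & Guestrin, 2017). It also gives almost sure convergence under independent uniform selection. For $m\ge2$, that rule almost surely has unbounded intervals and so falls outside the original statement.

## 4. Extending the proof to other settings

Theorem 3.1 does not depend on this section. We record two variants that follow from the same argument.

### 4.1. Approximate probabilities

In practice, StingyCD+ reads $P^{(t)}$ from a lookup table, and rounding could violate (3). This is harmless as long as the reference keeps being refreshed.

**Theorem 4.1** (Convergence with any lookup table)**.** *Suppose the reference is refreshed infinitely often. Then Theorem 3.1 holds with (3) replaced by the following conditions: $P^{(t)}\ge0$ always, and $P^{(t)}=1$ whenever $x_i^{(t-1)}\ne0$ or $\tau_i<-q$.*

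The proof is in Appendix B.

### 4.2. General Lasso problems

Johnson and Guestrin also adapt StingyCD+ to $f_{\rm L}(\mathbf x)=\frac12\|\mathbf A\mathbf x-\mathbf b\|^2+\lambda\|\mathbf x\|_1$ on $\mathbb R^m$. Updates minimize $f_{\rm L}$ along a coordinate, and $P^{(t)}$ is the sum of the estimates for $\mathbf A_i$ and $-\mathbf A_i$. The two half-spaces are disjoint, so (3) holds with $\mathcal A_i=\{\mathbf z:|\langle\mathbf A_i,\mathbf z\rangle|>\lambda\}$.

**Theorem 4.2** (Convergence for the general Lasso)**.** *Under the hypotheses of Theorem 3.1, this variant satisfies $f_{\rm L}(\mathbf x^{(t)})\to\min f_{\rm L}$.*

The proof is in Appendix C.

## 5. Related work

Our proof is related to the original analysis of StingyCD+ and to classical analyses of iterative methods.

### 5.1. Convergence of StingyCD+

The algorithm and the theorem for bounded intervals are due to Johnson & Guestrin (2017). So is the observation that the bound on $\xi^{(t)}$ forces an eventual update to some nonzero weight, which we prove as Step 1 of Appendix A.

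Theirs is the only earlier proof we know of. It appears in their supplementary Appendix E, which we were unable to consult. We therefore cannot offer a line-by-line comparison, and individual steps, such as the quadratic expansion or the use of refreshes in Theorem 4.1, may overlap with it. Our case for simplicity rests on the brevity of Appendix A, its independence from earlier convergence results, and the hypothesis it removes.

### 5.2. Other convergence proofs for coordinate descent

Convergence of CD in cyclic or nearly cyclic order is studied in (Luo & Tseng, 1992; Tseng, 2001; Khare & Rajaratnam, 2014). Kiwiel (1997) treats "free-steering" orders, in which each coordinate is updated infinitely often. Removing bounded intervals is thus not new for CD itself. These results do not directly cover StingyCD+, which may stop updating a coordinate altogether.

Splitting the available operations according to whether they fix a limit point is a standard device for products of projections and paracontractions; see, for example, (Elsner et al., 1992). We borrow this device. In that setting, the iterates stay near the limit point because the maps that fix it do not increase distance to it. CD updates can increase that distance, so we trap only the residual and the weights with positive gain.

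## 6. Discussion

We proved that StingyCD+ converges whenever every coordinate keeps being selected. The proof uses just two properties of the rule for skipping updates: updates never stop, and a coordinate whose gain stays above a positive constant is eventually updated. Any rule with these two properties converges by the same argument. The proof gives no rate, and no rate in $t$ is possible without restricting the order of selection.

## References

Elsner, L., Koltracht, I., and Neumann, M. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, 62:305–319, 1992.

Johnson, T. B. and Guestrin, C. StingyCD: Safely avoiding wasteful updates in coordinate descent. In *International Conference on Machine Learning*, PMLR 70:1752–1760, 2017.

Khare, K. and Rajaratnam, B. Convergence of cyclic coordinatewise $\ell_1$ minimization. Technical Report arXiv:1404.5100, 2014.

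Kiwiel, K. C. Free-steering relaxation methods for problems with strictly convex costs and linear constraints. *Mathematics of Operations Research*, 22(2):326–349, 1997.

Luo, Z.-Q. and Tseng, P. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72(1):7–35, 1992.

Tseng, P. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109(3):475–494, 2001.

## A. Proof of Theorem 3.1

**Step 1: Updates never stop.** Suppose they do. The iterate is then eventually constant, with $k$ nonzero weights, say. If $k=0$, then $\xi^{(t)}\le0$ and nothing is skipped, a contradiction. If $k\ge1$, each of these weights has been updated, since $\mathbf x^{(0)}=\mathbf 0$. Let $j$ be the one whose last update came first. Its delay counts the last updates of all $k$ weights. At its next selection, $P^{(t)}D_j^{(t)}\ge k\ge\xi^{(t)}$, so it is updated, again a contradiction.

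**Step 2: One inequality.** The objective never increases, so every iterate satisfies $\lambda\|\mathbf x^{(t)}\|_1\le\frac12\|\mathbf b\|^2$ and $\|\mathbf r^{(t)}\|\le\|\mathbf b\|$. Hence the iterates have a limit point $\bar{\mathbf x}\ge0$, and $f(\mathbf x^{(t)})\downarrow f(\bar{\mathbf x})$. Let

$$
I=\{i: G_i(\bar{\mathbf x})>0\}.
$$

For $j\notin I$, the point $\bar{\mathbf x}$ is optimal along coordinate $j$, so $\nabla_jf(\bar{\mathbf x})(x_j-\bar x_j)\ge0$ for all $x_j\ge0$. Dropping these terms from the exact quadratic expansion of $f$ at $\bar{\mathbf x}$ gives

$$
f(\mathbf x)-f(\bar{\mathbf x})\ \ge\ \tfrac12\|\mathbf r-\bar{\mathbf r}\|^2+\sum_{i\in I}\nabla_if(\bar{\mathbf x})(x_i-\bar x_i)\qquad\text{for all }\mathbf x\ge0. \tag{4}
$$

If $I$ is empty, (4) shows that $\bar{\mathbf x}$ solves (P), and we are done. Suppose $I$ is not empty.

**Step 3: Coordinates in $I$ are eventually never updated.** For $\epsilon>0$, define

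$$
K=\big\{\mathbf x\ge0:\ f(\mathbf x)<f(\bar{\mathbf x})+\epsilon,\ \ |x_i-\bar x_i|<\epsilon\text{ for all }i\in I\big\}.
$$

By (4), $\|\mathbf r-\bar{\mathbf r}\|^2\le2\epsilon\,(1+\|\nabla f(\bar{\mathbf x})\|_1)$ on $K$. Since $G_i$ is a continuous function of $(x_i,\mathbf r)$, we can fix $\epsilon$ so small that

$$
G_i(\mathbf x)>\epsilon\qquad\text{for all }\mathbf x\in K\text{ and }i\in I. \tag{5}
$$

Because $\bar{\mathbf x}$ is a limit point, some iterate $\mathbf x^{(T)}$ lies in $K$. From an iterate in $K$, updating a coordinate in $I$ would push $f$ below its limit $f(\bar{\mathbf x})$, so this does not happen. Any other iteration leaves the weights in $I$ unchanged and does not increase $f$, so it stays in $K$. By induction, all iterates after $T$ lie in $K$, and no coordinate in $I$ is updated after $T$.

**Step 4: They cannot be skipped forever.** Fix $i\in I$, and consider any iteration $t>T$ that selects $i$. Write $\mathbf r^{(t-1)}=\mathbf{rr}+\sqrt q\,\mathbf v$ with $\|\mathbf v\|=1$, and note that $\sqrt q\le2\|\mathbf b\|$.

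If $x_i^{(t-1)}=0$, then (2) and (5) show that $\mathcal A_i$ contains the ball of radius $\sqrt{2\epsilon}$ about $\mathbf r^{(t-1)}$. The point $\mathbf{rr}+\sqrt q\,\mathbf u$ is within $2\|\mathbf b\|\|\mathbf u-\mathbf v\|$ of this ball's center. So (3) gives

$$
P^{(t)}\ \ge\ p:=\Pr\big(2\|\mathbf b\|\,\|\mathbf u-\mathbf v\|<\sqrt{2\epsilon}\big)>0 .
$$

By symmetry, $p$ does not depend on $\mathbf v$, and hence not on $t$. If $x_i^{(t-1)}\ne0$, then $P^{(t)}\ge1\ge p$ as well.

The update is skipped, so $p\,D_i^{(t)}<\xi^{(t)}\le m$. This holds for infinitely many $t$. But $D_i^{(t)}\to\infty$ by Steps 1 and 3, a contradiction. ∎

## B. Proof of Theorem 4.1

Steps 1–3 are unchanged. We need only recover a positive lower bound on $P^{(t)}$ in Step 4 for large $t$.

Let $\eta=\sqrt{2\epsilon(1+\|\nabla f(\bar{\mathbf x})\|_1)}$. If $i\in I$ and $\bar x_i=0$, then $\bar{\mathbf r}$ lies in the open set $\mathcal A_i$ by (2). In Step 3, take $\epsilon$ small enough that each such $\mathcal A_i$ contains the closed ball of radius $3\eta$ about $\bar{\mathbf r}$. Also take $\epsilon$ smaller than every positive entry of $\bar{\mathbf x}$.

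Suppose $i\in I$ is selected after the first refresh following iteration $T$. If $\bar x_i>0$, then $x_i^{(t-1)}>0$, so $P^{(t)}=1$. If $\bar x_i=0$, we use that both $\mathbf{rr}$ and $\mathbf r^{(t-1)}$ are within $\eta$ of $\bar{\mathbf r}$. The sphere of radius $\sqrt q\le2\eta$ about $\mathbf{rr}$ then lies in $\mathcal A_i$. This means $-g_i>\|\mathbf A_i\|\sqrt q$, so $\tau_i<-q$ and again $P^{(t)}=1$. Step 4 concludes with $p=1$. ∎

## C. Proof of Theorem 4.2

The update is now soft thresholding. The gain is therefore still a continuous function of $(x_i,\mathbf r)$, and (2) holds with $|\langle\mathbf A_i,\mathbf r\rangle|$ in place of $\langle\mathbf A_i,\mathbf r\rangle$ and with the set $\mathcal A_i$ of §4.2. We follow Appendix A without the constraint $\mathbf x\ge0$. The expansion at $\bar{\mathbf x}$ becomes

$$
f_{\rm L}(\mathbf x)-f_{\rm L}(\bar{\mathbf x})=\tfrac12\|\mathbf r-\bar{\mathbf r}\|^2+\sum_j\psi_j(x_j),\qquad \psi_j(s)=\lambda(|s|-|\bar x_j|)-\langle\mathbf A_j,\bar{\mathbf r}\rangle(s-\bar x_j).
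$$

Each $\psi_j$ is convex and Lipschitz, and vanishes at $\bar x_j$. Moving $\bar x_j$ a fraction $\theta\in(0,1)$ of the way to $s$ changes $f_{\rm L}$ by at most $\theta\psi_j(s)+O(\theta^2)$. For $j\notin I$ this change is nonnegative, so letting $\theta\to0$ gives $\psi_j(s)\ge0$.

Thus (4) holds with $\sum_{i\in I}\psi_i(x_i)$ as its last term. It again shows that $\bar{\mathbf x}$ is optimal when $I$ is empty, and that $\|\mathbf r-\bar{\mathbf r}\|^2=O(\epsilon)$ on $K$. These are the only uses of (4), so the rest of Appendix A applies unchanged. ∎
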